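# On the Convergence of Damped CROP Acceleration under High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CROP algorithm stores mixed (control) residuals where Anderson Acceleration stores evaluated ones. We ask what this does when the evaluations are noisy. Let $g$ be any Euclidean $c$-contraction of $\mathbb R^n$, not necessarily differentiable, and let each evaluation carry independent isotropic Gaussian noise of root-mean-square norm $\sigma$. We fix the depth $m$ and the ratio of the initial residual to $\sigma$, take a sufficiently small constant damping parameter $\beta$, and let $n$ be large. Then, with high probability, unmodified CROP($m$) reduces the real residual like $k^{-1/2}$ until it is of order $\sigma/\sqrt n$. In contrast, Anderson($m$) and the real-residual variant rCROP($m$) have error floors that do not decrease with $n$. We also find the worst-case curve of the best residual after $k=tn$ steps, up to a factor that tends to one as $\beta\to0$. This curve does not depend on $m$ and is attained by $g(x)=cx$. It becomes flat at step $(1-\ln 2)n$, at the value $\sigma/((1-c)\beta\sqrt n)$.

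**Key words.** fixed-point iteration, Anderson Acceleration, CROP, inexact evaluations, stochastic approximation

**MSC codes.** 65B99, 65H10, 62L20

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R^n$ be a contraction. We look for the point $x^*$ with
$$x^*=g(x^*),\qquad\text{that is,}\qquad f(x^*)=0,\quad f(x):=g(x)-x .$$
Suppose that every evaluation of $f$ contains a random error, as it does when $g$ involves a Monte Carlo computation. The fixed-point iteration then stops improving at a level set by that error.

Anderson Acceleration [1] mixes the last few evaluations. The Conjugate Residual algorithm with OPtimal trial vectors (CROP) [17, 4] solves a similar least-squares problem, but it stores the outcome of the mixing. Wan and Międlar [15] show that the two methods are equivalent without truncation. They call the stored CROP residuals *control residuals*, and observe that on nonlinear problems these can be far from the real residuals. As a remedy they propose rCROP, which evaluates the residual again after each mixing step.

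A control residual, however, combines *all* past evaluations, even at depth one. This suggests the following question. Can the least-squares problem of CROP average out the noise by itself, and if so, how fast and how far?

**Contributions and Outline.** We consider independent isotropic Gaussian noise, fixed depth and large dimension $n$. All statements hold with high probability over the first $n^2$ steps. For CROP we assume that the damping parameter $\beta$ is constant and sufficiently small. The threshold depends on the depth, the contraction constant and the initial signal-to-noise ratio, but not on $n$.

- Anderson($m$), and rCROP($m$) with small damping, have error floors that are independent of $n$ (Theorem 3.1). Evaluating the real residual thus destroys the averaging.
- CROP($m$) has error $O(\sigma/\sqrt{\min\{k,n\}})$ at step $k$ on every contraction (Theorem 4.1). No smoothness, bound on the mixing coefficients, restart or step-size schedule is needed.
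- For tolerances slightly above $r_*=\sigma/((1-c)\beta\sqrt n)$ or larger, the control residual is a valid stopping test (Theorem 4.1).
- The residual bound is an explicit function of $k/n$, and $g(x)=cx$ attains it as $\beta\to0$. For this map, progress ends at step $(1-\ln2)n$ with residual $r_*$ (Theorem 4.2).

**Previous work.** The local theory of Anderson Acceleration goes back to Toth and Kelley [13]. The nonlinear analysis of CROP in [15] follows it, assuming exact evaluations, smoothness, a good initial iterate and bounded coefficients. Quartz, Liu and De Sterck [8] show that undamped Anderson($m$) can diverge on smooth contractions.

The closest work on noise is that of Toth et al. [12]. They prove local improvement of Anderson Acceleration up to the point where the evaluation errors cause stagnation. Lupo Pasini and Laiu [6] determine how much inexactness can be tolerated on linear problems. Wei, Bao and Liu [16] obtain convergence under more general noise than ours, for a modified method with regularization and a positivity check. They use decreasing step sizes or batch sizes matched to the target accuracy. We know of no earlier analysis of CROP with noise.

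The rate $k^{-1/2}$ is classical in stochastic approximation [9, 7]. Gradient averaging and data-driven step sizes have been designed for that purpose [5, 10, 11]. Here both come from the existing least-squares problem. Our proof borrows the Yosida approximation [3], and the practice of following a few scalar statistics of a high-dimensional stochastic iteration, as in [2].

Section 2 describes the methods. Section 3 proves the lower bounds for Anderson Acceleration and rCROP. Section 4 contains the convergence theory of CROP.

## 2. Background

Norms and inner products are Euclidean, and arithmetic is exact.

**Assumption 2.1.**

1. $\|g(x)-g(x')\|\le c\|x-x'\|$ for all $x,x'\in\mathbb R^n$, where $0\le c<1$.
2. An evaluation at $x$ returns $f(x)+\xi$. The errors of different evaluations are independent $\mathcal N(0,\sigma^2I/n)$ vectors, with $\sigma>0$.

Put $a:=1-c$. Then
$$\|f(x)-f(x')\|\le2\|x-x'\|,\qquad\langle f(x)-f(x'),x-x'\rangle\le-a\|x-x'\|^2. \tag{2.1}$$
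In particular, $\|x-x^*\|\le\|f(x)\|/a$. As in [15], damping means that the methods are applied to $g_\beta(x):=x+\beta f(x)$.

### 2.1. Anderson Acceleration

For $k\ge m$, Anderson($m$) sets
$$x_{k+1}=\sum_{j=k-m}^k\gamma_j\big(g_\beta(x_j)+\beta\xi_j\big),\qquad\sum_j\gamma_j=1, \tag{2.2}$$
where the weights minimize $\|\sum_j\gamma_j(f(x_j)+\xi_j)\|$.

### 2.2. CROP Algorithm

**Algorithm 1 (CROP($m$) with noisy evaluations).** Set $f_0=f(x_0)+\xi_0$. For $k=0,1,\dots$:

1. Set $\tilde x_{k+1}=x_k+\beta f_k$ and $\tilde f_{k+1}=f(\tilde x_{k+1})+\xi_{k+1}$.
2. Form the affine hull of $(\tilde x_{k+1},\tilde f_{k+1})$ and the pairs $(x_j,f_j)$ with $\max\{0,k+1-m\}\le j\le k$.
3. Let $(x_{k+1},f_{k+1})$ be the pair in this hull whose second component has least norm.

The vector $f_k$ is the control residual, and $f(x_k)$ is the real residual. CROP-Anderson returns $\tilde x_{k+1}$ instead of $x_k$. The variant rCROP replaces $f_{k+1}$ by a new evaluation at $x_{k+1}$.

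### 2.3. The Least-Squares Problem

The ORTHOMIN form of CROP, derived in [15] for linear problems, persists in our setting. Let $J_k=\{j\ge0:k+1-m\le j\le k-1\}$. Let $P_k$ be the orthogonal projector onto $\operatorname{span}\{u_j:j\in J_k\}$, and put $Q_k=I-P_k$. Define
$$u_k=Q_k(\tilde f_{k+1}-f_k),\qquad p_k=f_k-\sum_{j\in J_k}\frac{\langle\tilde f_{k+1}-f_k,u_j\rangle}{\|u_j\|^2}\,p_j,\qquad\alpha_k=-\frac{\langle f_k,u_k\rangle}{\|u_k\|^2}.$$

**Lemma 2.2.** *Let $n>m$. Almost surely, for every $k$, the vectors $f_k$ and $u_j$, $j\in J_k$, are nonzero and pairwise orthogonal, $\alpha_k\neq0$, and*
$$x_{k+1}=x_k+\beta\alpha_kp_k,\qquad f_{k+1}=f_k+\alpha_ku_k. \tag{2.3}$$

*Proof.* By induction, the affine hull in Algorithm 1 is $(x_k,f_k)$ plus the span of the pairs $(\beta p_j,u_j)$ with $j\in J_k\cup\{k\}$. Orthogonality gives (2.3).

Given the past, $u_k$ is a nondegenerate Gaussian vector in the range of $Q_k$. This range contains $f_k$ and has dimension at least two. Almost surely, therefore, $u_k$ is neither orthogonal nor parallel to $f_k$, which continues the induction. ∎

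### 2.4. The damping parameter $\beta$

Let $0<\beta\le1/4$. The equation $z=x+\beta f(z)$ has a unique solution, and we put $\rho(x):=f(z)$. This is the Yosida approximation of $f$. It will let us avoid derivatives.

**Lemma 2.3.** *For all $x,x',q\in\mathbb R^n$,*
$$\|\rho(x)-\rho(x')\|\le2\|x-x'\|,\qquad\langle\rho(x)-\rho(x'),x-x'\rangle\le-a(1-4\beta)\|x-x'\|^2, \tag{2.4}$$
$$\|f(x+\beta q)-\rho(x)\|\le2\beta\|q-\rho(x)\|. \tag{2.5}$$

*Proof.* We have $x-x'=(z-z')-\beta(f(z)-f(z'))$. By (2.1),
$$\|z-z'\|\le\|x-x'\|\le(1+2\beta)\|z-z'\|.$$
The inner product in (2.4) is at most $-a\|z-z'\|^2$, so (2.4) follows. Inequality (2.5) holds because $z=x+\beta\rho(x)$. ∎

## 3. Anderson Acceleration and rCROP with Noise

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $n$ be sufficiently large in terms of $m\geq 1$. Each of the following holds with probability at least $1-1/n$, simultaneously for $m\le k\le n^2$.*

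1. *For $0<\beta\le1$, Anderson($m$) satisfies*
$$\max_{k-m\le j\le k+1}\|x_j-x^*\|\ge\frac{\beta\sigma}{4\sqrt{m+1}}.$$
2. *For $\beta>0$ sufficiently small in terms of $m$, rCROP($m$) satisfies*
$$\max_{k-m+1\le j\le k+1}\|x_j-x^*\|\ge\frac{\beta\sigma}{8(m+1)}.$$

*Proof.* Each step involves $m+1$ noise vectors. By Gaussian concentration and a union bound, we may assume that their Gram matrix is $\sigma^2(I+o(1))$, uniformly in $k$. Let $E$ be the maximum in question.

1. Since $g_\beta$ is nonexpansive and fixes $x^*$, (2.2) gives
$$\frac{\beta\sigma\|\gamma\|_1}{2\sqrt{m+1}}\le\beta\Big\|\sum_j\gamma_j\xi_j\Big\|\le E+\|\gamma\|_1E\le2\|\gamma\|_1E .$$

2. Suppose that $E<\beta\sigma/(8(m+1))$. Then the exact residuals at the $m$ stored iterates and at $\tilde x_{k+1}$ are $O(\beta\sigma)$. The evaluated residuals therefore have Gram matrix $\sigma^2(I+O(\beta)+o(1))$. Hence $\|f_k\|\ge\sigma/2$, and every mixing weight is at least $1/(2(m+1))$.

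   So $x_{k+1}$ is a convex combination of the stored iterates plus $\tilde\gamma\beta f_k$, where $\tilde\gamma$ is the weight of $\tilde x_{k+1}$. This gives $2E\ge\tilde\gamma\beta\|f_k\|\ge\beta\sigma/(4(m+1))$, a contradiction. ∎

## 4. Convergence Theory for CROP Algorithm with Noise

Put
$$r_*:=\frac{\sigma}{(1-c)\beta\sqrt n},\qquad T(v):=\int_0^v\frac{ds}{2\big(1+\sqrt{(1-s)_+}\big)},\qquad\Psi:=\min\{1,T^{-1}\}.$$
For $0\le v\le1$,
$$T(v)=1-\sqrt{1-v}-\ln\frac{2}{1+\sqrt{1-v}}.$$
The function $T$ is convex with $1/4\le T'\le1/2$, so $\Psi$ is concave and $4$-Lipschitz. We have $\Psi(t)\sim4t$ as $t\to0$. Moreover, $\Psi(t)=1$ exactly when $t\ge T(1)=1-\ln2\approx0.307$.

**Theorem 4.1.** *Let $m\ge1$, $c\in[0,1)$, $R\ge1$ and $\epsilon\in(0,1)$. There is $\beta_0>0$, and for each $\beta\in(0,\beta_0]$ there is $n_0$, with the following property. Let $n\ge n_0$, let Assumption 2.1 hold, and let $\sigma/R\le\|f(x_0)\|\le R\sigma$. With probability at least $1-1/n$, there is an index $\kappa\le n/3$ for which CROP($m$) satisfies:*

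1. *$\|f_k\|\le(1+\epsilon)\,r_*/\sqrt{\Psi(k/n)}$ for $1\le k\le\kappa$, and $\|f_\kappa\|\le(1+\epsilon)r_*$.*
2. *$\|f(x_k)\|$ and $\|f(\tilde x_{k+1})\|$ are at most $(1+\epsilon)\|f_k\|$ for $0\le k\le\kappa$.*
3. *$\|x_k-x^*\|$ and $\|\tilde x_{k+1}-x^*\|$ are at most $6r_*/(1-c)$ for $\kappa\le k\le n^2$.*

Since $\Psi(t)\ge3t$ for $t\le1/3$, the theorem implies
$$\|x_k-x^*\|\le\frac{6\sigma}{(1-c)^2\beta\sqrt{\min\{k,n\}}},\qquad1\le k\le n^2 .$$
Also, if $\mathrm{tol}\ge(1+\epsilon)r_*$, the test $\|f_k\|\le\mathrm{tol}$ stops the algorithm within $n/3$ steps. The real residual is then at most $(1+\epsilon)\mathrm{tol}$.

The next theorem shows that the curve in part 1 cannot be improved.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $g(x)=cx$. The constants $\beta_0$ and $n_0$ can be chosen so that, with probability at least $1-1/n$,*
$$\left|\frac{r_*^2}{\|f(x_k)\|^2}-\Psi(k/n)\right|\le\epsilon\qquad\text{for all }0\le k\le n^2 .$$

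*Remark 4.3.* The dependence on $R$ can be removed by first taking $\ell$ plain noisy fixed-point steps from an arbitrary point $x$. Suppose that $1\le\ell\le n^2$ and $c^\ell\|x-x^*\|\le\sigma$. With high probability all noise vectors have norm at most $2\sigma$, so the resulting error is at most $3\sigma/a$. It is also at least $\sigma/2$, because the last noise vector is nearly orthogonal to the rest of the error. Hence $R=6/a$ suffices.

The idea of the proofs is as follows. At $\beta=0$ and for nearly orthogonal noise vectors, CROP computes a sample mean. For small $\beta>0$, the gap between the control and real residuals acquires a positive inner product with the real residual. This keeps the step lengths from collapsing until the residual reaches $r_*$.

### 4.1. Preliminary estimates

By rescaling we take $\sigma=1$. We choose a small $\eta>0$, then $\beta\le\eta^3$ small in terms of $\eta$, and then $n$ large. Constants in $O(\cdot)$ depend only on $m$, $c$ and $R$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\eta$ and $\beta$ fixed, uniformly in $g$, $x_0$ and the indices.

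Put
$$\rho_k=\rho(x_k),\qquad d_k=f_k-\rho_k,\qquad\tilde d_k=f_k-f(\tilde x_{k+1}),\qquad\delta_k=\rho_k-\rho_{k+1}.$$
By (2.5),
$$\|\tilde d_k-d_k\|\le2\beta\|d_k\|,\qquad\|f(x_k)-\rho_k\|\le2\beta\|\rho_k\|. \tag{4.1}$$
We follow the scalars
$$F_k=\|f_k\|^2,\quad G_k=\|\rho_k\|^2,\quad N_k=\|d_k\|^2,\quad C_k=\langle\rho_k,d_k\rangle,\quad H_k=\langle f_k,d_k\rangle,\quad h_k=\langle f_k,\tilde d_k\rangle .$$
The index $k$ is omitted when it is clear, except on $f_k$ and $x_k$. Note that $H=N+C$ and $F-G=H+C$. Lemma 2.2 gives
$$u=Q(\xi_{k+1}-\tilde d),\qquad\alpha\|u\|^2=h-\langle f_k,\xi_{k+1}\rangle,\qquad F_{k+1}=F-\alpha^2\|u\|^2. \tag{4.2}$$
Since $d_{k+1}=d+\alpha u+\delta$ and $f_{k+1}\perp u$, we have the exact identities
$$H_{k+1}=H+\alpha\langle u,d\rangle+\langle f_{k+1},\delta\rangle,\qquad C_{k+1}=C+\alpha\langle u,\rho\rangle+\langle\rho-d_{k+1},\delta\rangle. \tag{4.3}$$

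Let $\omega=n^{-1/2}\ln n$ and $B=\lceil n^{1/5}\rceil$. A *block* consists of $B$ consecutive steps.

**Lemma 4.4.** *With probability at least $1-1/n$, the following hold for all $0\le k\le j\le2n^2$.*

- **(E1)** *$|\|\xi_j\|^2-1|\le\omega$. Moreover, $|\langle\xi_{j+1},q\rangle|\le\omega\|q\|$ for all $q$ in the span of $f_k,d_k,f_j,d_j,\tilde d_j$ and $u_i$, $i\in J_j$. The same bound holds for $\xi_0$ on the span of $f(x_0)$ and $\rho_0$.*
- **(E2)** *For unit vectors $q,q'\in\operatorname{span}\{f_k,d_k\}$, the averages over $k\le i<k+B$ of*
$$\sqrt n\,\langle\xi_{i+1},q\rangle\qquad\text{and}\qquad n\langle\xi_{i+1},q\rangle\langle\xi_{i+1},q'\rangle-\langle q,q'\rangle$$
*are at most $n^{-1/20}$ in modulus.*
- **(E3)** *At least half of the indices $k\le i<k+B$ satisfy $|h_i-\langle f_i,\xi_{i+1}\rangle|\ge\frac12\sqrt{F_i/n}$.*

*Proof.* The subspaces in (E1) and (E2) have dimension at most $m+4$. They are determined before the relevant noise vectors are drawn. Tail bounds for $\chi^2$ variables and Bernstein's inequality [14], applied in an orthonormal basis, give failure probabilities smaller than any power of $n$.

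In (E3), each inequality has conditional probability at least $\mathbb P(|\mathcal N(0,1)|\ge1/2)>0.6$, so Azuma's inequality applies. A union bound finishes the proof. ∎

From now on we work on this event, and all arguments are deterministic. In particular, $F_k\le F_0=O(1)$.

Call step $j$ *regular* if
$$\|u_j\|\ge1/2,\qquad\|p_j\|\le2\|f_j\|,\qquad F_{j+1}\ge F_j/4 .$$
A regular step has $|\alpha_j|\le2\sqrt{F_j}$. By (2.4), it therefore has $\|\delta_j\|\le8\beta F_j$.

The next lemma controls the effect of the stored directions.

**Lemma 4.5.** *If all steps before $k$ are regular, then*
$$\|Pd\|=O\Big(\beta F+\max_{j\in J_k}|\langle u_j,\rho_j\rangle|\Big),\qquad\|p-f_k\|=O(\omega+\|P\tilde d\|)\sqrt F .$$
*If also $\|d\|\le n^{-1/5}$, then step $k$ is regular, $\|u\|^2=1+O(n^{-1/5})$ and $\|p-f_k\|=O(n^{-1/5})\sqrt F$.*

*Proof.* For $j\in J_k$ we have $F_j\le4^mF$, and hence $\|\rho_k-\rho_j\|=O(\beta F)$. Since $Pf_k=0$,
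$$\|Pd\|=\|P\rho_k\|\le\sum_{j\in J_k}\big(2|\langle u_j,\rho_j\rangle|+\|\rho_k-\rho_j\|\big).$$
The coefficients in the definition of $p_k$ are at most $2\|P(\xi_{k+1}-\tilde d)\|$ in modulus. With (E1), this gives the second bound. The last assertion follows from that bound, (4.2) and (E1). ∎

Put $\nu=\sqrt{N/F}+\sqrt\beta$. The letter $W$ denotes any number with
$$(a-O(\nu))\beta F\le W\le(2+O(\nu))\beta F .$$
It may differ between occurrences. When $N\le F$, (2.4) has the following consequence for every real $\tau$:
$$q,\,q'=f_k+O(\nu\sqrt F)\quad\Longrightarrow\quad\langle q',\rho_k-\rho(x_k+\beta\tau q)\rangle=\tau W. \tag{4.4}$$

Call an index *admissible* if
$$F\ge n^{-1/2},\qquad N\le\min\{2,F\},\qquad|C|\le\beta^{3/4}F .$$

**Lemma 4.6 (one step).** *If the indices $0,\dots,k$ are admissible, then the steps $0,\dots,k$ are regular, and*
$$\|u\|^2=1+N+O(\beta),\qquad\alpha\|u\|^2=H+O(\nu\beta F), \tag{4.5}$$
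$$H_{k+1}=(1-\alpha)H+\alpha(C+W),\qquad C_{k+1}=(1-\alpha)C+\alpha W. \tag{4.6}$$

*Proof.* We use induction, and prove along with the lemma that $|\langle u_k,\rho_k\rangle|\le2\beta^{3/4}F_k$. By the induction hypothesis, Lemma 4.5 and (4.1),
$$\|Pd\|=O(\beta^{3/4}F),\qquad p=f_k+O(\beta^{3/4}\sqrt F).$$
Admissibility gives $\omega\sqrt F=o(F)$. Thus (4.5) follows from (4.1), (4.2) and (E1). Consequently,
$$F-F_{k+1}\le\frac{N^2}{1+N}+O(\beta^{3/4}F)\le\frac34F,$$
and step $k$ is regular.

Next,
$$\langle u,d\rangle=\langle\xi_{k+1},Qd\rangle-\langle\tilde d,Qd\rangle=-N+\|Pd\|^2+O(\beta N)+o(F)=-N+O(\nu\beta F).$$
Since $\langle u,f_k\rangle=-H+O(\nu\beta F)$, we get $\langle u,\rho\rangle=-C+O(\nu\beta F)$. This proves the auxiliary bound.

Finally, $d$, $\alpha u$ and $\delta$ are all $O(\nu\sqrt F)$. Hence $p$, $f_{k+1}$ and $\rho-d_{k+1}$ all equal $f_k+O(\nu\sqrt F)$. Applying (4.4) to the last terms in (4.3) gives (4.6). ∎

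Near the attainable accuracy, a single $\alpha_k$ fluctuates by as much as its mean. We therefore average over blocks.

**Lemma 4.7 (one block).** *Suppose that all steps before $k\le n^2$ are regular and that*
$$\max\{F,G,1/n\}\le S\le n^{-1/2}.$$
*Then the next $B$ steps are regular, and $f_j$ and $\rho_j$ change by $o(\sqrt S)$ during them. With a superscript $+$ denoting the index $k+B$,*
$$\begin{aligned}x^+-x_k&=\beta B\big(hf_k+o(S^{3/2})\big),\\F^+-F&=-B\big(h^2+F/n+o(S^2)\big),\\H^+-H&=-B\big(h\langle\tilde d,d\rangle+H/n+o(S^2)\big)+\langle f_k,\rho-\rho^+\rangle .\end{aligned} \tag{4.7}$$

*Proof.* Write $\vartheta$ for any scalar or vector whose size is at most $n^{-1/20}$ times a fixed power of $\ln n$. Note that $\omega\le\sqrt S\ln n$ and $B\sqrt S=\vartheta$.

As long as $\|\rho_j\|\le2\sqrt S$, we have $\|d_j\|\le3\sqrt S$, so step $j$ is regular by Lemma 4.5. By (4.2) and (2.4),
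$$|\alpha_j|=O(S\ln n),\qquad\|\delta_j\|=O(S^{3/2}\ln n).$$
Summing these bounds shows that $\|\rho_j\|\le2\sqrt S$ throughout the block. It also shows that $f_j$, $x_j$, $\rho_j$, $d_j$ and $\tilde d_j$ differ from their values at $k$ by $\vartheta\sqrt S$.

For $i\in J_j$, regularity gives $\|f_i\|,\|\rho_i\|=O(\sqrt S)$, also when $i<k$. Hence
$$|\langle u_i,\rho_i\rangle|\le(\omega+\|\tilde d_i\|)\|\rho_i\|=O(S\ln n).$$
Lemma 4.5 now yields $P_jd_j=\vartheta\sqrt S$, $\ p_j=f_k+\vartheta\sqrt S$ and $\|u_j\|^2=1+\vartheta$.

Put $\zeta_j=\langle\xi_{j+1},f_k\rangle$ and $\zeta_j'=\langle\xi_{j+1},d_k\rangle$. By (E1), both are $O(S\ln n)$, and
$$\alpha_j=h-\zeta_j+\vartheta S,\qquad\langle u_j,d_j\rangle=\zeta_j'-\langle\tilde d,d\rangle+\vartheta S .$$
By (E2), the block averages of $\zeta_j$ and $\zeta_j'$ are $\vartheta S$. Those of $\zeta_j^2$ and $\zeta_j\zeta_j'$ are $F/n+\vartheta S^2$ and $H/n+\vartheta S^2$. We also have
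$$\sum_j\langle f_{j+1},\delta_j\rangle=\langle f_k,\rho-\rho^+\rangle+\vartheta BS^2 .$$
Summing (2.3), (4.2) and (4.3) over the block proves (4.7). ∎

### 4.2. Convergence for Nonlinear Problems

*Proof of Theorem 4.1.* Put
$$b=(1-\sqrt\eta)a\beta,\qquad v=\frac1{nb^2F},\qquad\lambda=\sqrt{(1-v)_+}.$$
Since $F$ is nonincreasing in $k$, so is $\lambda$. The proof rests on the inequalities
$$\lambda bF\le C\le3\beta F,\qquad(1+\lambda)bF\le H\le\eta^2F. \tag{4.8}$$
Together with (4.1), they imply
$$N\le\eta^2F,\qquad G\le F,\qquad\nu=O(\eta),\qquad h=(1+O(\eta))H. \tag{4.9}$$

**Step 1: (4.8) holds at $k_0=\lceil\eta^{-3}\rceil$.** Let $\Gamma=\|f(x_0)\|^2\in[R^{-2},R^2]$, and let the constants in $O_\eta(\cdot)$ depend also on $\eta$. We claim that, for $k\le k_0$,
$$N_k=\frac1{k+1}+O_\eta(\beta),\qquad C_k=O_\eta(\beta),\qquad G_k=\Gamma+O_\eta(\beta). \tag{4.10}$$
For $k=0$ this follows from $d_0=\xi_0+O(\beta)$ and (E1).

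If (4.10) holds up to $k$, these indices are admissible for small $\beta$. Then (4.5) gives $\alpha_k=1/(k+2)+O_\eta(\beta)$. Formula (4.6) and the bound $\|\delta_k\|=O(\beta)$ give (4.10) at $k+1$.

Moreover, (4.6) becomes
$$(k+2)C_{k+1}=(k+1)C_k+W+O_\eta(\beta^2).$$
Here $W$ lies within $O(\beta/\sqrt{k+1})+O_\eta(\beta^{3/2})$ of the interval $[a\beta\Gamma,2\beta\Gamma]$. Summing over $k<k_0$ shows that $C_{k_0}/(\beta F_{k_0})$ lies within $O(k_0^{-1/2})+O_\eta(\sqrt\beta)$ of $[a,2]$. Also, $H_{k_0}=1/(k_0+1)+O_\eta(\beta)$. Thus (4.8) holds at $k_0$ for small $\eta$ and $\beta$.

**Step 2: (4.8) persists until $v\ge1$.** Suppose that (4.8) holds at $k$ and that $v<1$. We advance by a *move* of $L$ steps, where $L=1$ if $F\ge n^{-1/2}$ and $L=B$ otherwise. All single steps precede all blocks, and (4.8) implies admissibility while $F\ge n^{-1/2}$. Hence Lemmas 4.6 and 4.7 apply in turn.

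Let $+$ denote the end of the move, and put $\chi=F/(nh)$. We claim that, for some $\tau=(1+O(\eta))Lh\in(0,1)$,
$$\begin{aligned}H^+&=(1-\tau)H+\tau(C+W),\\C^+&=(1-\tau)C+\tau(W-\chi),\\F-F^+&=(1+O(\eta))\,L\,(h^2+F/n).\end{aligned} \tag{4.11}$$

For $L=1$, this is Lemma 4.6 with $\tau=\alpha$. Indeed, in that case $\chi=o(F)$ and $F/n=o(h^2)$.

For $L=B$, use Lemma 4.7 with $S=F$ and $\tau=Bh=o(1)$. Since $h\ge bF/2$, we have $x^+=x_k+\beta\tau(f_k+o(\sqrt F))$. By (4.4), both
$$\langle f_k,\rho-\rho^+\rangle\qquad\text{and}\qquad G-G^+-\langle f_k,\rho-\rho^+\rangle=\langle\rho+\rho^+-f_k,\rho-\rho^+\rangle$$
are of the form $\tau W$. In addition,
$$\langle\tilde d,d\rangle=N+O(\eta\beta F),\qquad h-\langle\tilde d,d\rangle=C+O(\eta\beta F),\qquad BH/n=O(\tau\beta^2F),$$
where the last estimate uses $v<1$. Substituting into (4.7), and using $C=F-G-H$, proves (4.11).

Now $F/n=(1-\lambda^2)b^2F^2$, so (4.8) and (4.9) give
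$$0\le\chi\le(1+O(\eta))(1-\lambda)bF .$$
On the other hand, $W\ge bF+(a\sqrt\eta-O(\eta))\beta F$. For small $\eta$ it follows that
$$W-\chi\ge\lambda bF,\qquad C+W\ge(1+\lambda)bF .$$
Since neither $F$ nor $\lambda$ increases, the two lower bounds in (4.8) hold after the move.

For the upper bounds, (4.11) gives
$$C^+\le(3-\tau/2)\beta F,\qquad H^+\le(1-\tau/2)\eta^2F,\qquad F^+\ge(1-O(\eta^2)\tau)F .$$
So these bounds persist as well.

**Step 3: the rate.** By (4.8) and (4.9),
$$h^2+F/n\ge(1-O(\eta))\big((1+\lambda)^2+1-\lambda^2\big)b^2F^2=(1-O(\eta))\,2(1+\lambda)b^2F^2 .$$
Thus each move increases $v$ by at least $(1-O(\eta))\,2(1+\lambda)L/n$. By convexity, it increases $T(v)$ by at least $(1-O(\eta))L/n$. For small $\beta$ we also have $T(v_0)\ge v_0/4\ge k_0/n$. Therefore
$$T(v_k)\ge(1-O(\eta))\,k/n \tag{4.12}$$
for $k\le k_0$ and at the end of each move.

Let $\kappa$ be the first end of a move at which $v\ge1$. That move is a block, so $v_\kappa=1+o(1)$. By (4.12),
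$$\kappa\le(1-\ln2+O(\eta))n\le n/3 .$$
Inside a block, $v$ changes by a factor $1+o(1)$. Hence (4.12) holds for all $k\le\kappa$. Concavity of $\Psi$ gives $v_k\ge(1-O(\eta))\Psi(k/n)$. Since $F_k=(1-\sqrt\eta)^{-2}r_*^2/v_k$, part 1 follows.

For $k_0\le k\le\kappa$, (4.9) and Lemma 4.7 give $\|d_k\|=O(\eta)\|f_k\|$. By (4.1), both $f(x_k)$ and $f(\tilde x_{k+1})$ then lie within $O(\eta)\|f_k\|$ of $f_k$. For $k\le k_0$, their squared norms are $\Gamma+O_\eta(\beta)\le F_k$ by (4.10). This proves part 2.

**Step 4: the remaining iterates.** We claim that, for $\kappa\le l\le n^2$, all steps before $l$ are regular, and
$$\|\rho_l\|=O(\sqrt{F_\kappa}),\qquad\sum_{k=l}^{n^2}\|x_{k+1}-x_k\|\le4\beta\sqrt n\,F_l. \tag{4.13}$$

Consider the steps from $\kappa$ onward for as long as $\|d_k\|\le n^{-1/5}$. By Lemma 4.5 they are regular, with $\|u_k\|=1+o(1)$ and $\|p_k\|=(1+o(1))\|f_k\|$. By (4.2) and (E3), each block of them multiplies $F$ by at most $e^{-B/(10n)}$. Summing over these steps from $l$ onward gives
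$$\sum\alpha_k^2\le(1+o(1))F_l,\qquad\sum F_k\le(10+o(1))nF_l .$$
By the Cauchy–Schwarz inequality, their total length is at most $4\beta\sqrt nF_l$.

Take $l=\kappa$ and note that $\beta\sqrt{nF_\kappa}=O(1)$. Then $\rho_k$ and $d_k$ are $O(\sqrt{F_\kappa})=o(n^{-1/5})$ at the next index too. So the condition on $d_k$ never fails, and (4.13) holds.

Finally, for $\kappa\le k\le n^2$,
$$\|x_k-x^*\|\le\frac{\|f(x_\kappa)\|}{a}+4\beta\sqrt nF_\kappa\le(5+O(\sqrt\eta))\frac{r_*}{a}.$$
Since $\|\tilde x_{k+1}-x_k\|\le\beta\|f_\kappa\|$, part 3 follows. ∎

### 4.3. Sharpness for Linear Problems

*Proof of Theorem 4.2.* We keep the notation of the previous proof. Put $\theta=1+a\beta$ and $\mu=a\beta/(\theta b)=1+O(\sqrt\eta)$. For $g(x)=cx$,
$$\rho(x)=-ax/\theta,\qquad f(x)=\theta\rho(x),\qquad\tilde d=\theta d,\qquad h=\theta H .$$
Lemma 4.7 gives $\rho-\rho^+=\mu bB(hf_k+o(S^{3/2}))$, and therefore
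$$\begin{aligned}F^+-F&=-B\big(h^2+F/n+o(S^2)\big),\\G^+-G&=-2\mu bB\big(h(F-H)+o(S^2)\big),\\H^+-H&=-B\big(h(\theta N-\mu bF)+H/n+o(S^2)\big).\end{aligned} \tag{4.14}$$
Write $\Delta t=B/n$.

**Step 1: indices up to $\kappa$.** When the first block begins, $v=o(1)$. By (4.12), this happens at an index $o(n)$. For each block before $\kappa$, put $y=h/(bF)$ and $\bar v=1/(nb^2G)$. By (4.8) and (4.14),
$$v^+-v=(y^2+v+o(1))\Delta t,\qquad\bar v^+-\bar v=\big(2y(1+O(\sqrt\eta))+o(1)\big)\Delta t .$$
Also, $\bar v-v=O(\eta^2)$ at the ends of all these blocks. Summing the second equation gives $\sum y\,\Delta t=O(1)$. Subtracting the two sums then gives
$$\sum(y^2-2y+v)\Delta t=O(\sqrt\eta).$$

Write $y=1+\lambda+s$. By (4.8) and (4.9), $s\ge-O(\eta)$. Hence
$$y^2-2y+v=s^2+2\lambda s\ge s^2-O(\eta).$$
It follows that $\sum s^2\Delta t=O(\sqrt\eta)$, and so $\sum|s|\Delta t=O(\eta^{1/4})$.

Since $y^2+v=2(1+\lambda)(1+s)+s^2$ and $T'$ is uniformly continuous,
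$$T(v^+)-T(v)=\big(1+O(|s|+s^2)+o(1)\big)\Delta t .$$
Thus $T(v_k)=k/n+O(\eta^{1/4})$, and therefore
$$v_k=\Psi(k/n)+O(\eta^{1/4})\qquad(k\le\kappa). \tag{4.15}$$
The quotient $r_*^2/\|f(x_k)\|^2$ equals $(1+O(\sqrt\eta))v_k$ for $k_0\le k\le\kappa$, and it is $o(1)$ for $k\le k_0$. This proves the assertion for $k\le\kappa$.

By (4.15), $\Psi(k/n)=1-O(\eta^{1/4})$ for $k\ge\kappa$. It remains to show that $\rho_k$ hardly moves after $\kappa$.

**Step 2: indices after $\kappa$.** By (4.13), Lemma 4.7 applies with $S$ a constant multiple of $F_\kappa=(1+o(1))/(nb^2)$. Put
$$(X,Y,Z)=(F,G,H)/F_\kappa,\qquad t=(k-\kappa)/n,$$
and now let $y=\theta Z/b$. The variables $X,Y,Z$ are $O(1)$, and $N=G-F+2H$. Thus (4.14) is Euler's method, with local error $o(\Delta t)$, for the polynomial system
$$\begin{aligned}\dot X&=-(y^2+X),\\\dot Y&=-2\mu y(X-Z),\\\dot Z&=-Z\Big(1+\theta b^{-2}\big[\theta(Y-X+2Z)-\mu bX\big]\Big).\end{aligned}$$
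The initial values satisfy $X=1$, $Y=1-O(\eta^2)$ and $b\le Z\le\eta^2$.

Let $t_2=\ln(1/\eta)$. By Gronwall's inequality, the solution exists on $[0,t_2]$ and lies within $o(1)$ of the discrete values. In what follows, $X,Y,Z,y$ refer to this solution. We have $Z>0$ and $0<X\le e^{-t}$. Up to time $t_2$, the vector $\rho$ moves by at most
$$\Big(\mu\int_0^{t_2}y\,dt+o(1)\Big)\sqrt{F_\kappa}. \tag{4.16}$$

Since $-\dot X\ge2y\sqrt X$,
$$\dot Y-\dot X\ge-\dot X-2\mu yX\ge-\dot X\,(1-\mu\sqrt X).$$
Integrating, and using $1-\sqrt X\ge(1-X)/2$, gives
$$Y-X\ge\frac{(1-X)^2}{4}-O(\sqrt\eta).$$
Let $t_1=\eta^{1/5}$. For $t\ge t_1$ and small $\eta$, we obtain $Y-X\ge t_1^2/5$. Since $b\le\eta^3$, this implies $\dot Z\le-t_1^2Z/(6b^2)$. Therefore
$$\int_{t_1}^{t_2}y\,dt=O(b/t_1^2)=O(\eta).$$
The first equation of the system gives $\int y^2dt\le1$, so $\int_0^{t_1}y\,dt\le\sqrt{t_1}$. Hence the bound (4.16) is $O(\eta^{1/10})\sqrt{F_\kappa}$.

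At time $t_2$ we have $F\le(\eta+o(1))F_\kappa$. By (4.13), all later movement of $\rho$ is $O(\eta)\sqrt{F_\kappa}$. Consequently,
$$\|f(x_k)\|=(1+O(\eta^{1/10}))\,r_*\qquad(\kappa\le k\le n^2).$$
Choosing $\eta$ small completes the proof. ∎

*Remark 4.8.* By Step 4 of the proof of Theorem 4.1, the control residual keeps decreasing after $\kappa$. At $k=n^2$ it is below $e^{-n/30}r_*$. For $g(x)=cx$, the real residual is then still close to $r_*$. So $r_*$ is also the threshold below which the stopping test on the control residual becomes misleading.

## 5. Conclusions

With high-dimensional isotropic Gaussian noise and small constant damping, the control residual turns CROP into a stochastic approximation method that selects its own step lengths. It works on every contraction and passes below the error floors of Anderson($m$) and rCROP($m$). Its worst-case curve and attainable accuracy are the same for every fixed depth.

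The results describe the existing algorithm and do not make it an optimal method for noisy problems. For $g(x)=cx$ with $c$ known, plain averaging gives a residual of about $\sigma/\sqrt k$. The curve for CROP is larger by a factor of at least $1/(2(1-c)\beta)$, and it becomes flat after about $0.307n$ steps. We have not made $\beta_0$ and $n_0$ explicit, and we report no numerical experiments. Undamped CROP, untruncated CROP and anisotropic noise remain open.
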